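# Smooth Vectorization in Nonconvex Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set optimization problems with the set less order relation are replaced by equivalent vector optimization problems with countably many smooth objectives. The spaces are finite dimensional, the feasible set is compact, and the set-valued map is locally bounded with a closed graph. Convexity is not assumed. Near their minimal and maximal elements, the sets have to be described by smooth constraints with linearly independent gradients, apart from a thin exceptional set. For real analytic constraints, the objectives can be taken in any non-quasianalytic Denjoy-Carleman class, and this statement fails for every quasianalytic class. Under the Mangasarian-Fromovitz condition alone, even differentiable objectives may not exist. Smooth problems with finitely many objectives and their Karush-Kuhn-Tucker conditions are also discussed.

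**Keywords.** Denjoy-Carleman class; Optimality conditions; Set optimization; Smoothing; Vectorization.

## 1. Introduction

A vectorization expresses the comparison of sets by inequalities between real numbers, and so turns a set optimization problem into a vector optimization problem. The technique goes back to Küçük et al. [1]. Jahn [2] treated convex sets by support functionals, and Karaman et al. [3] treated nonconvex sets by an extended Gerstewitz functional. In [4, Theorem 3.1], Jahn vectorized nonconvex problems by the distances of the sets from two reference points, measured in parametric norms.

The objectives obtained in this way are nonsmooth, even for polynomial data. In [4, Example 4.1], one of them is $\max\{3x,\frac32x^2\}$ on $[1,3]$. The multiplier rule in [4] therefore needs additional continuity assumptions on the solutions and multipliers of the subproblems. Eichfelder, Quintana and Rocktäschel [5] use slack vectors and obtain finite problems for the lower set less relation, which are in general approximations. Bouza et al. [6] work with generalized derivatives. General results on preorders give countably many continuous objectives [7]. Soft minima and entropic regularizations [8, 9] are smooth, but they change when dominated points are added to a set, so they do not preserve the order.

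In this paper we show that the vectorization can be exact and smooth at the same time. We work in finite dimensions with a compact feasible set and a locally bounded map with closed graph. Suppose that the linear independence constraint qualification (LICQ) holds for a $C^\infty$ description of the sets near their minimal and maximal elements; a thin exceptional set is permitted. Then the equivalence of [4, Theorem 3.1] holds with countably many $C^\infty$ objectives. For real analytic constraints we determine exactly which Denjoy-Carleman classes can be guaranteed: they are the non-quasianalytic ones, which include the Gevrey classes of all orders $s>1$. The order cone may have empty interior. To our knowledge, no exact smooth vectorization was known for this class of problems. In contrast to [4], our functionals are chosen depending on the problem, and infinite dimensional spaces are not covered.

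Each objective is an average of optimal values of subproblems with increasing objective functions. Averaging over perturbations is a familiar smoothing device; see Berthet et al. [10], where it gives smoothness in the perturbed cost vector. Here the decision variable moves the feasible set of the subproblem instead. We show that, for a generic subproblem, this motion can be compensated by a smooth change of finitely many coefficients of the objective function. The tools come from singularity theory: Tougeron's genericity argument [11], the preparation theorem [12], and the usual proof of the versality theorem [13]. Generic optimal value functions were studied with such methods by Bryzgalova [14].

Section 2 collects notation and known results. Section 3 contains the vectorization theorem and the characterization of the possible classes. Section 4 treats finite vector problems, optimality conditions and examples.

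## 2. Preliminaries

The following setting is used throughout.

**Assumption 2.1.** Let $C\subset\mathbb R^m$ be a closed pointed convex cone. Let $\hat S\subset\mathbb R^n$ be open, and let $S\subset\hat S$ be nonempty and compact. Let $F:\hat S\rightrightarrows\mathbb R^m$ be locally bounded, with nonempty values and with a graph that is closed in $\hat S\times\mathbb R^m$.

The dual cone $C^*$ has nonempty interior, and each element of $\operatorname{int}C^*$ is positive on $C\setminus\{0\}$. We fix a closed ball $K$ centered at $0$ that contains $F(x)$ for all $x\in S$. The *set less* order relation [15] is given by
$$A\preccurlyeq_sB\quad:\Longleftrightarrow\quad B\subset A+C\ \text{ and }\ A\subset B-C .$$
A point $\bar x\in S$ is a *minimal* solution of
$$\min_{x\in S}F(x)\tag{2.1}$$
iff $x\in S$ and $F(x)\preccurlyeq_sF(\bar x)$ imply $F(\bar x)\preccurlyeq_sF(x)$. A family of real functions $(\varphi_j)$ is an *exact vectorization* of (2.1) iff, for all $x,x'\in S$,
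$$F(x)\preccurlyeq_sF(x')\iff\varphi_j(x)\le\varphi_j(x')\ \text{ for all }j .$$

An element $y\in A$ is *minimal* iff $A\cap(\{y\}-C)=\{y\}$, and *maximal* iff $-y$ is minimal in $-A$. A vector $w$ is an *inner normal* to $A$ at $y$ iff $\langle w,y'-y\rangle\ge-o(|y'-y|)$ as $y'\to y$ in $A$.

We treat two cases in parallel. A function is called *admissible* if it is $C^\infty$ (the *smooth case*) or real analytic (the *analytic case*).

**Definition 2.1.** The map $F$ is *regular* at a point $(x_0,y_0)$ of its graph iff, near this point, the graph is the solution set of finitely many constraints $g_i(y,x)\le0$, $h_j(y,x)=0$ with admissible functions that vanish at $(y_0,x_0)$ and have linearly independent $y$-gradients there.

By the inverse function theorem, a regular point has a *chart*. This is an admissible map $\kappa:B\times U\to\mathbb R^m$, with open sets $B\subset\hat S$ and $U\subset\mathbb R^d$, $0\le d\le m$, together with an index set $I\subset\{1,\dots,d\}$, such that:

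- each $\kappa(x,\cdot)$ is an injective immersion;
- with $Q_I:=\{u\in\mathbb R^d\mid u_l\ge0\text{ for }l\in I\}$, the map $(x,u)\mapsto(x,\kappa(x,u))$ is a homeomorphism of $B\times(Q_I\cap U)$ onto a relatively open part of the graph containing the point.

A chart is *centered* at $(x_0,y_0)$ if $\kappa(x_0,0)=y_0$. A chart can be centered at any of its points $(x,\kappa(x,u))$ by translating and shrinking $U$ and replacing $I$ by $\{l\in I\mid u_l=0\}$.

Let $M=(M_j)_{j\ge0}$ be a nondecreasing, logarithmically convex sequence with $M_0=1$. The *Denjoy-Carleman class* $C^M$ consists of the smooth functions $f$ that satisfy, on every compact subset of their domain,
$$|\partial^\alpha f|\le c^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha$$
with some constant $c$. The choice $M_j=(j!)^{s-1}$ gives the Gevrey class of order $s$.

**Proposition 2.1** (see [16]). *The class $C^M$ contains the real analytic functions and is stable under sums, products and composition. If*
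$$\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}<\infty ,\tag{2.2}$$
*it contains probability densities supported in any given ball. Otherwise it is quasianalytic: a function of this class on a connected open set vanishes identically if it vanishes on a nonempty open subset.*

We write $\mathcal E_u$ for the local ring of germs of admissible functions of a variable $u$ at a given point, and $\mathfrak m_u$ for its maximal ideal. The preparation theorem of Weierstrass and Malgrange is needed in the following form.

**Proposition 2.2** ([12, Chapters III and V]). *If $\mathcal A$ is a finitely generated $\mathcal E_{\theta,u}$-module and $\mathcal A/\mathfrak m_\theta\mathcal A$ has finite dimension over $\mathbb R$, then $\mathcal A$ is finitely generated over $\mathcal E_\theta$.*

## 3. Vectorization with Smooth Objectives

Let $E(F)$ be the set of pairs $(y,w)\in\mathbb R^m\times\operatorname{int}C^*$ for which there is some $x\in S$ such that $y$ is a minimal element of $F(x)$, $w$ is an inner normal to $F(x)$ at $y$, and $F$ is not regular at $(x,y)$.

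**Assumption 3.1.** Let Assumption 2.1 hold, and let $E(F)$ and $E(-F)$ have $m$-dimensional Hausdorff measure zero. Let $\mathscr C$ denote $C^\infty$ in the smooth case, and an arbitrarily chosen class $C^M$ satisfying (2.2) in the analytic case.

Both exceptional sets are empty if $F$ is regular at all minimal and maximal elements of $F(x)$, $x\in S$. This covers constraint systems satisfying LICQ at these elements, and maps given by finitely many admissible functions with pairwise distinct values.

For $I\subset\{1,\dots,d\}$, put $\vartheta_l:=u_l\partial_l$ if $l\in I$ and $\vartheta_l:=\partial_l$ otherwise. For a germ $f$ at $0\in\mathbb R^d$, let $J_I(f)\subset\mathcal E_u$ be the ideal generated by $\vartheta_1f,\dots,\vartheta_df$. At a local minimizer of a function on $Q_I$, all its derivatives $\vartheta_l$ vanish. Let $T_k$ be the space of polynomials in $u$ of degree at most $k$. Our first lemma is Tougeron's argument [11], adapted to corners.

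**Lemma 3.1.** *There is an integer $k=k(n,m)\ge1$ with the following property. For all $d\le m$ and all $I$, there is an algebraic set $W\subset T_k$ of codimension greater than $n+m$ such that $\mathfrak m_u^k\subset J_I(f)$ whenever the $k$-th Taylor polynomial of $f$ is not in $W$.*

*Proof.* Write $J=J_I$ and $\mathfrak m=\mathfrak m_u$. The ideal $J(f)+\mathfrak m^k$ depends only on the $k$-th Taylor polynomial of $f$. The set
$$W_k:=\{f\in T_k\mid\dim\mathcal E_u/(J(f)+\mathfrak m^k)\ge k\}$$
is algebraic, because it is given by a rank condition on a matrix depending linearly on $f$.

Suppose that the Taylor polynomial of $f$ is not in $W_k$. The codimensions of $J(f)+\mathfrak m^j$, $j=0,\dots,k$, are nondecreasing and less than $k$, so two consecutive ones agree. Nakayama's lemma gives $\mathfrak m^j\subset J(f)$ for some $j<k$. Hence $\mathfrak m^k\subset J(f)$ and $\dim\mathcal E_u/J(f)<k$. In particular, for $k'\ge k$, the truncation $\pi:T_{k'}\to T_k$ maps $W_{k'}$ into $W_k$.

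Now put $k':=(k+1)^m+1$. For $f\in T_k$, let $\tilde f:=f+\sum_lu_l^{k+1}$. Then $\vartheta_l\tilde f$ is $(k+1)u_l^{k+1}$ or $(k+1)u_l^k$, plus terms of lower total degree. By induction on the degree, every polynomial is congruent modulo $J(\tilde f)$ to a combination of monomials with all exponents at most $k$. Therefore
$$\dim\mathcal E_u/(J(\tilde f)+\mathfrak m^{k'})\le(k+1)^d<k',$$
and $\tilde f\notin W_{k'}$. So $W_{k'}$ meets every fibre of $\pi$ in a proper algebraic subset. By the dimension theory of semialgebraic sets [17], $\operatorname{codim}W_{k'}\ge\operatorname{codim}W_k+1$, where the empty set has infinite codimension. Starting from $k=1$, we repeat this step $n+m+1$ times. □

We fix this $k$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^m$ of degree less than $(n+2)(k+1)$. Its dimension $N$ depends only on $n$ and $m$, and we identify $\mathcal P$ with $\mathbb R^N$ through the monomial basis $(e_\alpha)$.

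The $k$-jets of an element of $\mathcal P$ can be prescribed at up to $n+2$ distinct points $y^i$. Indeed, $\prod_{j\ne i}\langle y-y^j,y^i-y^j\rangle^{k+1}$ is nonzero at $y^i$ and has zero $k$-jet at the other points, and it may be multiplied by any polynomial of degree at most $k$. The same interpolation property holds after composition with immersions.

For a real analytic function $\psi:\mathbb R^m\to\mathbb R$, consider the optimal value
$$\mu(x,\xi):=\min_{y\in F(x)}(\psi+\xi)(y)\qquad(x\in\hat S,\ \xi\in\mathcal P).\tag{3.1}$$

**Definition 3.1.** A polynomial $\xi\in\mathcal P$ is *nondegenerate at $x$* iff problem (3.1) has at most $n+1$ minimizers, and for each minimizer $y$ there is a chart $(\kappa,I)$ centered at $(x,y)$ with
$$\mathfrak m_u^k\subset J_I\big((\psi+\xi)\circ\kappa(x,\cdot)\big).$$

**Lemma 3.2.** *Let Assumption 3.1 hold. Almost every $\xi\in\mathcal P$ with $\nabla(\psi+\xi)(K)\subset\operatorname{int}C^*$ is nondegenerate at all $x\in S$ simultaneously.*

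*Proof.* We exclude three null sets.

(a) Let $x\in S$, and let $y$ be a minimizer of (3.1). Since $\psi+\xi$ is strictly increasing on the convex set $K$, the point $y$ is minimal in $F(x)$. Moreover, $w:=\nabla(\psi+\xi)(y)$ is an inner normal at $y$. If $F$ is not regular at $(x,y)$, then $(y,w)\in E(F)$. Write $\xi=\xi'+\langle c,\cdot\rangle$, where $\xi'$ has no linear term. Then $\xi$ belongs to the image of $E(F)\times\mathbb R^{N-m}$ under the locally Lipschitz map
$$(y,w,\xi')\mapsto\xi'+\langle w-\nabla(\psi+\xi')(y),\cdot\rangle .$$
This product has $N$-dimensional Hausdorff measure zero, so its image is a null set. For all other $\xi$, the map $F$ is regular at every minimizer.

(b) Countably many charts cover the regular points. For each of them, send $(x,u,\xi)\in B\times U\times\mathcal P$ to the $k$-th Taylor polynomial at $s=0$ of $(\psi+\xi)(\kappa(x,u+s))$. By interpolation, this map is a submersion. Each set $W$ of Lemma 3.1 is a finite union of manifolds of codimension greater than $n+m$. Its preimage is thus a finite union of manifolds of dimension less than $N$, and it projects onto a null set of $\mathcal P$. We exclude these sets for all charts of the cover and all index sets. For the remaining $\xi$, the ideal condition of Definition 3.1 holds at every regular point after centering.

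(c) Choose $n+2$ charts $\kappa_i$ from the cover, and a coordinate subspace $L_i$ in the $u$-space of each. Put $f_i(x,\xi,u):=(\psi+\xi)(\kappa_i(x,u))$. Consider the tuples $(x,u^1,\dots,u^{n+2},\xi)$ with $u^i\in L_i$ and pairwise distinct points $\kappa_i(x,u^i)$ that satisfy
$$D_uf_i(x,\xi,u^i)|_{L_i}=0\ \text{ for all }i,\qquad f_1(x,\xi,u^1)=\dots=f_{n+2}(x,\xi,u^{n+2}).$$
These are $\sum_i\dim L_i+n+1$ equations, and their derivatives in $\xi$ are independent by interpolation. The solutions form a manifold of dimension $N-1$, which projects onto a null set. Any $n+2$ distinct regular minimizers give a solution of one of these countably many systems, with $L_i$ the span of the smallest face containing $u^i$. □

The next lemma shows that a change of $x$ can be compensated by a change of $\xi$. It follows the standard proof of the versality theorem [13].

**Lemma 3.3.** *Let Assumption 2.1 hold, and let $\xi_0$ be nondegenerate at $x_0$. There is an admissible $\mathcal P$-valued map $\Lambda$, defined near $(x_0,\xi_0)$, with*
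$$\Lambda(x_0,\zeta)=\zeta\quad\text{and}\quad\mu(x,\Lambda(x,\zeta))=\mu(x_0,\zeta).\tag{3.2}$$

*Proof.* Put $\theta:=(x,\xi)$ and $\theta_0:=(x_0,\xi_0)$. Let $y^1,\dots,y^t$ be the minimizers at $\theta_0$. Take centered charts $(\kappa_i,I_i)$ as in Definition 3.1, shrunk to have disjoint images, and put $f_i(\theta,u):=(\psi+\xi)(\kappa_i(x,u))$.

(a) Let $\mathcal A_i$ be the quotient of the ring of germs $\mathcal E_{\theta,u}$ at $(\theta_0,0)$ by the ideal generated by the functions $\vartheta_lf_i$. Then
$$\mathcal A_i/\mathfrak m_\theta\mathcal A_i=\mathcal E_u/J_{I_i}(f_i(\theta_0,\cdot))$$
is finite dimensional. By Proposition 2.2, $\mathcal A:=\bigoplus_i\mathcal A_i$ is finitely generated over $\mathcal E_\theta$.

Each of the ideals $J_{I_i}(f_i(\theta_0,\cdot))$ contains $\mathfrak m_u^k$. By interpolation, the elements $(e_\alpha\circ\kappa_i)_i=(\partial f_i/\partial\xi_\alpha)_i$ therefore span $\mathcal A/\mathfrak m_\theta\mathcal A$. By Nakayama's lemma they generate $\mathcal A$ over $\mathcal E_\theta$. Expressing $(-\partial f_i/\partial x_a)_i$ in these generators, we obtain admissible vector fields
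$$X_a=\frac{\partial}{\partial x_a}+\sum_\alpha\eta_{a\alpha}(\theta)\frac{\partial}{\partial\xi_\alpha}\qquad(a=1,\dots,n),$$
independent of $i$ and $u$, and admissible functions $b_{ail}$ with
$$X_af_i=\sum_lb_{ail}\,\vartheta_lf_i .\tag{3.3}$$
Choose $\delta>0$ so that the charts are defined and (3.3) holds for $|u|\le\delta$ and $\theta$ near $\theta_0$.

(b) For $\theta$ near $\theta_0$, every minimizer of (3.1) has the form $\kappa_i(x,u)$ with $u\in Q_{I_i}$ and $|u|<\delta$. Otherwise, local boundedness and closedness of the graph give minimizers $y_j$ at points $\theta_j\to\theta_0$ that converge to some $y\in F(x_0)\setminus\{y^1,\dots,y^t\}$. But $(\psi+\xi_j)(y_j)\le f_1(\theta_j,0)\to\mu(\theta_0)$, so $y$ is a minimizer at $\theta_0$, a contradiction. Consequently,
$$\mu(\theta)=\min_i\ \min\{f_i(\theta,u)\mid u\in Q_{I_i},\ |u|\le\delta\},$$
and every minimizing pair $(i,u)$ has $|u|<\delta$. At such a pair all $\vartheta_lf_i$ vanish, and (3.3) gives $X_af_i=0$.

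The displayed formula shows that $\mu$ is locally Lipschitz. By Danskin's theorem [18, Theorem 4.13], its directional derivative is the minimum of the directional derivatives of $f_i(\cdot,u)$ over the minimizing pairs. This derivative is zero in every direction spanned by the vectors $X_a(\theta)$. Hence $\mu$ is constant along every $C^1$ curve tangent to these directions.

(c) Put $\eta_a:=(\eta_{a\alpha})_\alpha$. For $(x,\zeta)$ near $\theta_0$, solve
$$\dot\xi(\tau)=\sum_a(x-x_0)_a\,\eta_a\big(x_0+\tau(x-x_0),\xi(\tau)\big),\qquad\xi(0)=\zeta,$$
on $[0,1]$, and set $\Lambda(x,\zeta):=\xi(1)$. This map is admissible, and (3.2) follows from (b). □

**Proposition 3.1.** *Let Assumption 3.1 hold. Let $\psi$ be real analytic with $\nabla\psi(K)\subset\operatorname{int}C^*$, and let $\varepsilon>0$. There is a compactly supported probability density $\rho$ on $\mathcal P$ such that*

*(a) $|\xi|<\varepsilon$ on $K$ and $\nabla(\psi+\xi)(K)\subset\operatorname{int}C^*$ for all $\xi\in\operatorname{supp}\rho$;*

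*(b) the function $x\mapsto\int_{\mathcal P}\mu(x,\xi)\rho(\xi)\,d\xi$ is of class $\mathscr C$ on a neighborhood of $S$.*

*Proof.* The conditions on $\xi$ in (a) define an open neighborhood $\Omega$ of $0\in\mathcal P$. By Lemma 3.2, some $\xi_0\in\Omega$ is nondegenerate at all points of $S$.

For $x_0\in S$, take $\Lambda$ from Lemma 3.3. Choose small closed balls $Z$ centered at $\xi_0$ and $B$ centered at $x_0$, with $B\times Z$ in the domain of $\Lambda$. If $B$ is small enough, $\Lambda(x,\cdot)$ is $C^1$-close to the identity on $Z$ for all $x\in B$. It is then injective with positive Jacobian, and its image contains the concentric ball $Z'$ of half the radius.

The interiors of finitely many balls $B$ cover $S$. Choose $\rho$ of class $\mathscr C$ with support in $\Omega$ and in all the corresponding balls $Z'$. For $x\in B$, a substitution and (3.2) give
$$\int_{\mathcal P}\mu(x,\xi)\rho(\xi)\,d\xi=\int_Z\mu(x_0,\zeta)\,\rho(\Lambda(x,\zeta))\det D_\zeta\Lambda(x,\zeta)\,d\zeta .$$
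The factor $\mu(x_0,\zeta)$ is bounded, continuous and independent of $x$. The remaining factor is of class $\mathscr C$ near the compact set $B\times Z$, by Proposition 2.1 in the analytic case. We may differentiate under the integral, and the bounds on the derivatives are preserved. This proves (b). □

We now choose the subproblems. Let $\ell_1,\ell_2,\ldots\in\operatorname{int}C^*$ be a dense sequence in $\{\ell\in C^*\mid|\ell|\le1\}$. For $p=(z,\nu)$ in the countable set $P:=\mathbb Q^m\times\mathbb N$, put
$$\psi_p(y):=\frac1\nu\log\sum_{i=1}^\nu\exp\big(\nu\langle\ell_i,y-z\rangle\big).$$
This function is real analytic. Its gradient is a convex combination of the $\ell_i$ and hence lies in $\operatorname{int}C^*$.

**Definition 3.2.** Let $\rho_p^l$ and $\rho_p^u$ be densities given by Proposition 3.1 for $F$ and $-F$, respectively, with $\psi=\psi_p$ and $\varepsilon=1/\nu$. For nonempty $A\subset K$ and $p\in P$, put
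$$V_p^{l}(A):=\int_{\mathcal P}\inf_{a\in A}(\psi_p+\xi)(a)\,\rho_p^{l}(\xi)\,d\xi ,$$
define $V_p^u$ in the same way with $\rho_p^u$, and set
$$v(A)(p):=\begin{pmatrix}V_p^l(A)\\-V_p^u(-A)\end{pmatrix}.$$
The values of $v$ are ordered componentwise and pointwise.

**Proposition 3.2.** *Let Assumption 3.1 hold, and let $V_p$ stand for $V_p^l$ or for $V_p^u$. For nonempty sets $A,B\subset K$,*
$$B\subset A+C\ \Longrightarrow\ V_p(A)\le V_p(B)\text{ for all }p\in P\ \Longrightarrow\ B\subset\operatorname{cl}(A+C).$$

*Proof.* The first implication holds because every $\psi_p+\xi$ occurring in the integral is increasing on $K$.

The function $\psi_p(y)$ differs from $\max_{i\le\nu}\langle\ell_i,y-z\rangle$ by at most $(\log\nu)/\nu$. As $\nu\to\infty$, it therefore converges uniformly on $K$ to
$$\max\{\langle\ell,y-z\rangle\mid\ell\in C^*,\ |\ell|\le1\}=\operatorname{dist}(z,\{y\}+C).$$
Since $|\xi|<1/\nu$ on $K$, we get $V_{(z,\nu)}(A)\to\operatorname{dist}(z,A+C)$, and likewise for $B$. The middle statement thus gives $\operatorname{dist}(z,A+C)\le\operatorname{dist}(z,B+C)$ for all $z\in\mathbb Q^m$, and by continuity for all $z$. Taking $z\in B$ completes the proof. □

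We arrive at the main result.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $v$ be given by Definition 3.2.*

*(a) If $A,B\subset K$ are nonempty and $A\pm C$, $B\pm C$ are closed, then*
$$A\preccurlyeq_sB\iff v(A)\le v(B).$$

*(b) The components of $v\circ F$ form an exact vectorization. A point $\bar x\in S$ is a minimal solution of problem (2.1) if and only if it is a minimal solution of*
$$\min_{x\in S}v(F(x)).\tag{3.4}$$

*(c) Each of the countably many objectives of (3.4) is of class $\mathscr C$ on a neighborhood of $S$.*

*Proof.* Apply Proposition 3.2 to the pair $(A,B)$ with $V_p^l$, and to the pair $(-B,-A)$ with $V_p^u$. This gives (a). The values of $F$ are compact, so $F(x)\pm C$ is closed. Hence both problems induce the same preorder on $S$, which gives (b). Part (c) is Proposition 3.1(b). □

**Remark 3.1.** Regularity is needed only for (c). The proof of Proposition 3.2 works for any densities with property (a) of Proposition 3.1. Such densities also give part (b) of Theorem 3.1 for every problem in $\mathbb R^m$ covered by [4, Theorem 3.1].

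To see this, let $A,B$ be values of such a problem, with strict lower bound $\hat y_l$, and let $b\in B\cap\operatorname{cl}(A+C)$. For $e:=b-\hat y_l\in\operatorname{int}C$ we have $b+\tau e\in A+C$ for all $\tau>0$. So the distance from $\hat y_l$ to $A+C$ is at most $1$ in the norm with unit ball $(\{-e\}+C)\cap(\{e\}-C)$. This distance is assumed in [4] to be attained, which gives $b\in A+C$. The upper inclusion is treated symmetrically.

In the analytic case, the range of classes in Theorem 3.1 cannot be enlarged, whatever construction is used.

**Corollary 3.1.** *For a Denjoy-Carleman class $C^M$, the following statements are equivalent.*

*(a) Every problem that satisfies Assumption 2.1, and whose exceptional sets $E(\pm F)$ in the analytic case have $m$-dimensional measure zero, has an exact vectorization by functions of class $C^M$ near $S$.*

*(b) Condition (2.2) holds.*

*Proof.* Theorem 3.1 shows that (b) implies (a). For the converse, take $C:=\mathbb R^2_+$, $\hat S:=(-1,1)$, $S:=[-\frac12,\frac12]$ and
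$$F(x):=\{(0,0),(x,1),(5,5)\}.$$
This map is regular everywhere in the analytic case. For $x\ge0$ we have $F(x)+C=C$ and $F(x)-C=\{(5,5)\}-C$. Every member of an exact vectorization is therefore constant on $[0,\frac12]$. If (2.2) fails and the member is of class $C^M$, it is constant on $S$ by Proposition 2.1. An exact vectorization cannot consist of constant functions, since $F(0)\not\preccurlyeq_sF(-\frac12)$. □

## 4. Finite Vector Problems and Optimality Conditions

Enumerate the objectives of (3.4) as $\varphi_1,\varphi_2,\dots$. After multiplication by cutoff functions equal to $1$ near $S$, they are compactly supported $C^\infty$ functions on $\mathbb R^n$. Choose $\gamma_j>0$ with $\gamma_j\|\varphi_j\|_{C^j}\le2^{-j}$. Then $\sigma:=\sum_j\gamma_j\varphi_j$ is $C^\infty$. For $r\in\mathbb N$, consider the smooth multiobjective problem
$$\min_{x\in S}\big(\varphi_j(x)+\tfrac1r\sigma(x)\big)_{j=1,\dots,r}.\tag{4.1}$$
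Adding a small strictly increasing term is a standard device; compare [7, Lemma 5.4]. A solution of (4.1) is *weakly minimal* iff no feasible point strictly improves all objectives.

**Theorem 4.1.** *Let Assumption 3.1 hold.*

*(a) Every weakly minimal solution of (4.1) is a minimal solution of (2.1).*

*(b) For every minimal solution $\bar x$ of (2.1), there are weakly minimal solutions $x_r$ of (4.1), $r\in\mathbb N$, such that each cluster point $x^*$ satisfies $F(x^*)\preccurlyeq_sF(\bar x)\preccurlyeq_sF(x^*)$.*

*(c) Let $x_r$ be weakly minimal for (4.1). Suppose that, near $x_r$, the set $S$ is given by finitely many $C^1$ constraints $\tilde g_i\le0$, $\tilde h_i=0$ satisfying the Mangasarian-Fromovitz condition at $x_r$. Then there are $\lambda_j\ge0$ with $\sum_{j=1}^r\lambda_j=1$, numbers $\alpha_i\ge0$ with $\alpha_i\tilde g_i(x_r)=0$, and $\beta_i\in\mathbb R$ such that*
$$\sum_{j=1}^r\lambda_j\nabla\varphi_j(x_r)+\frac1r\nabla\sigma(x_r)+\sum_i\alpha_i\nabla\tilde g_i(x_r)+\sum_i\beta_i\nabla\tilde h_i(x_r)=0 .$$

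*Proof.* Write $\varphi_j^r:=\varphi_j+\sigma/r$.

(a) Suppose that $F(x)\preccurlyeq_sF(x')$ holds and the reverse relation fails. By Theorem 3.1, $\varphi_j(x)\le\varphi_j(x')$ for all $j$, with at least one strict inequality. Then $\sigma(x)<\sigma(x')$, so $x$ strictly improves all objectives of (4.1).

(b) Let $x_r$ minimize $\max_{j\le r}(\varphi_j^r(x)-\varphi_j^r(\bar x))$ on $S$. This point is weakly minimal, and the optimal value is at most $0$. Hence
$$\varphi_j(x_r)\le\varphi_j(\bar x)+\tfrac2r\max_S|\sigma|\quad\text{for all }j\le r .$$
Passing to the limit gives $F(x^*)\preccurlyeq_sF(\bar x)$. The reverse relation follows from the minimality of $\bar x$.

(c) The pair $(x_r,0)$ minimizes $\tau$ subject to $x\in S$ and $\varphi_j^r(x)-\varphi_j^r(x_r)\le\tau$ for $j\le r$. This problem inherits the Mangasarian-Fromovitz condition, and its Karush-Kuhn-Tucker conditions are the assertion. □

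**Remark 4.1.** Part (c) concerns $x_r$ rather than $\bar x$, because minimality can be lost when objectives are discarded. For example, every point of $[-\frac12,\frac12]$ is minimal for $F(x)=\{(2+x,1-x)\}$ and $C=\mathbb R^2_+$. With the reference points $(0,0)$ and $(10,4)$, the two objectives of [4] for the parameter $(\frac12,\frac12)$ are $4+2x$ and $2x-16$, and both are strictly increasing. In particular, the number $\varepsilon$ in [4, Theorem 4.2] cannot be arbitrary.

We close with two examples on Assumption 3.1. The first shows that it permits a loss of regularity at minimal elements.

**Example 4.1.** Let $C:=\mathbb R^2_+$, $e:=(1,1)/\sqrt2$, $\hat S:=(0,2)$, $S:=[\frac12,\frac32]$ and
$$F(x):=\{y\mid|y|\le2\}\cup\{y\mid|y+xe|\le1\}.$$
At $x=1$ the small disc starts to protrude from the large one, and for $x>1$ the set is nonconvex. Boundary points lying on only one circle are regular in the analytic case. Where the circles cross transversally, the only inner normal is $0$. The remaining point is the tangency point $-2e$ for $x=1$, whose inner normals form the ray $\mathbb R_+e$. Thus $E(F)\subset\{-2e\}\times\mathbb R_+e$ and $E(-F)=\emptyset$. Theorem 3.1 gives an exact vectorization in any prescribed Gevrey class of order $s>1$.

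The second example shows that LICQ cannot be replaced by the Mangasarian-Fromovitz condition.

**Example 4.2.** Let $C:=\mathbb R_+$, $\hat S:=(-2,2)^2$, $S:=[-1,1]^2$ and
$$F(x):=\{y\in\mathbb R\mid x_1-y\le0,\ x_2-y\le0,\ y-3\le0\}.$$
The Mangasarian-Fromovitz condition holds everywhere, and [4, Theorem 3.1] applies. We have $F(x)\preccurlyeq_sF(x')$ iff $\max\{x_1,x_2\}\le\max\{x_1',x_2'\}$. Every member $\varphi$ of an exact vectorization therefore satisfies
$$\varphi(t-s,t)=\varphi(t,t)=\varphi(t,t-s)\quad\text{for }|t|<1\text{ and small }s>0 .$$
If $\varphi$ is differentiable in the interior of $S$, its gradient vanishes on the diagonal, so $\varphi(t,t)$ is constant for $|t|<1$. The sets $F(t,t)$ are strictly ordered. Hence this problem has no exact vectorization by differentiable functions.

## Conclusion

For finite dimensional problems with a compact feasible set that satisfy Assumption 3.1, the nonsmoothness of the known vectorizations can be removed without changing the order or the minimal solutions. For analytic data, non-quasianalyticity is the exact limit within the Denjoy-Carleman scale. The dimension of the integrals depends only on $n$ and $m$, but our bound for it is very large, and no claim of numerical efficiency is made. Sharper bounds for this dimension and the treatment of unbounded feasible sets are left open.
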